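# The Price of Menu Consistency in Policy Learning for Continuous Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a binary treatment, one welfare estimator can be maximized over any policy class at the optimal regret rate. With a continuous treatment, the best kernel bandwidth depends on the class, so the estimated ranking of two policies depends on which other policies are available. This paper determines when that dependence can be avoided. If the smoothness of the dose response is known, a clipped sum of kernel estimators is rate optimal for classes of all sizes at once. If the smoothness is unknown, every rule that obeys Chernoff's consistency axiom loses a power of the sample size, and we characterize up to constants the guarantees that such rules can deliver. If the welfare estimator is additive across individuals, as weighting, plug-in and posterior-mean estimators are, then its worst-case regret is no better than that of one fixed bandwidth. The loss under unknown smoothness persists when all policies are monotone.

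## 1 Introduction

The analyst who evaluates a program often does not know which policies will be feasible. Budgets change, covariates are ruled out on legal grounds, and different agencies use the same study under different constraints. It is then convenient to estimate the welfare of every policy once and let each user maximize the estimate over her own menu. This practice also has a normative appeal, because a policy chosen from a large menu is still chosen when some rejected policies are removed. That is the consistency axiom of Chernoff (1954).

For binary treatments, the practice costs nothing in terms of rates. Kitagawa and Tetenov (2018) showed that maximizing the inverse propensity weighted (IPW) welfare is minimax rate optimal over classes of finite Vapnik–Chervonenkis (VC) dimension. Athey and Wager (2021) obtained this rate with doubly robust scores, and Mbakop and Tabord-Meehan (2021) added selection among classes. None of these welfare estimators involves the policy class.

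Continuous treatments require smoothing (Kallus and Zhou, 2018). Ai, Fang and Xie (2024, hereafter AFX) obtained a regret bound of the form $h^r+\sqrt{V/(nh)}$, where $h$ is the bandwidth, $r$ the smoothness of the dose response, and $V$ the complexity of the class. The best bandwidth increases with $V$ and gives the rate

$$\rho(V,r)\equiv (V/n)^{r/(2r+1)}.$$

AFX concluded that evaluation and design have to be tuned together. Their argument concerns kernel estimators. We ask whether the conclusion holds for the decision problem itself: *must every rate-optimal rule violate Chernoff's axiom?*

The answer has three parts. For menus of at most $2^V$ policies, the minimax regret is of order $\rho(V,r)$.

1. If $r$ is known, one welfare estimator attains $\rho(V,r)$ for every $V$ (Theorem 1).
2. If $r$ is unknown, a rule that obeys the axiom can guarantee regret of order $\epsilon(V,r)$, over any collection of pairs $(V,r)$ with $V\ge\log n$, if and only if
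$$\max\{\epsilon(V,r),\epsilon(V',r')\}\gtrsim\rho(V,r')$$
for every two pairs in the collection (Theorems 2 and 3). The minimax rate violates this condition by a power of $n$. A rule that ignores the axiom attains that rate without knowing $r$.
3. Every additive welfare estimator is dominated in worst-case regret, up to a constant and for all $(V,r)$ at once, by the kernel estimator with one nonrandom bandwidth (Theorem 4). In particular, no single prior yields a Bayes rule that is rate optimal for all menus, even if $r$ is known.

It has long been known that exact minimax regret violates the axiom (Chernoff, 1954; see also Stoye, 2011). The binary case shows that the violation need not matter for rates. Our results show that it does matter with continuous treatments, and they measure by how much.

Section 2 describes the model. Sections 3 and 4 treat known and unknown smoothness and discuss related work. Section 5 studies additive estimators, and Section 6 studies monotone policies. Section 7 concludes. All proofs are in the Appendices.

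## 2 Setup and Notation

### 2.1 Population model

The treatment is $T\in[0,1]$, the covariates are $X\in\mathcal X=[0,1]^{d_X}$, and the outcome is $Y=Y(T)$. We observe $n\ge3$ independent copies of $(Y,T,X)\sim P$. A policy is a measurable map $\pi:\mathcal X\to[0,1]$. With $m(t,x)\equiv\mathbb E[Y(t)\mid X=x]$, its welfare is $W(\pi)=W_P(\pi)\equiv\mathbb E[m(\pi(X),X)]$. We write $W^*(\Pi)\equiv\sup_{\pi\in\Pi}W(\pi)$.

Fix $0<\underline r\le\bar r<\infty$. The order of smoothness $r$ always lies in $[\underline r,\bar r]$. With $\ell=\lceil r\rceil-1$, let
$$[g]_r\equiv\sup_{t\ne t'}\frac{|g^{(\ell)}(t)-g^{(\ell)}(t')|}{|t-t'|^{r-\ell}}.$$

**Assumption 1** (Unconfoundedness and boundedness). $T\perp\{Y(t)\}\mid X$, $|Y(t)|\le1$, and the conditional density of $T$ satisfies $f(t|x)\ge\underline f>0$.

**Assumption 2** (Smoothness). $\sup_x[m(\cdot,x)]_r\le1$.

Let $\mathcal P_r$ be the set of distributions that satisfy both assumptions. As in the IPW analysis of AFX, no smoothness in $x$ is required. The propensity $f$ is known except in Corollary 2. Unless stated otherwise, the constants $c,C,C_0,C_1$ depend only on $(\underline r,\bar r,\underline f)$, and in Section 6 also on $d_X$.

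One smooth distribution, $P_0$, serves as a benchmark. Under $P_0$, $(T,X)$ is uniform and $Y\in\{-1,1\}$ has conditional mean $m_0(T)$. Here $m_0$ is a fixed nondecreasing $C^\infty$ function with $m_0=0$ on $[0,3/4]$, $m_0(1)=b\in(0,1/2]$, and $[m_0]_r\le1/2$ for all $r$. Thus $P_0$ belongs to every $\mathcal P_r$.

### 2.2 Menus and rules

A *menu* is a nonempty finite set $\Pi$ of policies. A *rule* assigns to each menu choice probabilities $\delta(\pi|\Pi)$ that are measurable functions of the sample. For integers $1\le V\le n$, define

$$R_P(\delta;V)\equiv\sup_{|\Pi|\le2^V}\Big\{W_P^*(\Pi)-\mathbb E_P\sum_{\pi\in\Pi}\delta(\pi|\Pi)W_P(\pi)\Big\},\qquad R(\delta;V,r)\equiv\sup_{P\in\mathcal P_r}R_P(\delta;V).$$

The case $V=1$ is the choice between two policies. A menu of size $2^V$ has VC-subgraph dimension at most $V$, so our lower bounds also apply to the worst case over classes of that dimension.

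A rule is *menu-consistent* if, for every sample,

$$\delta(\pi|\Pi)\le\delta(\pi|\Pi')\quad\text{whenever }\pi\in\Pi'\subset\Pi. \tag{1}$$

This is the version of Chernoff's axiom for random choice (Block and Marschak, 1960).

A *criterion* is a real function $\hat Q$ on the set of all policies. It may depend on the sample and on an independent random seed, but not on the menu. It induces the rule that draws uniformly from the maximizers of $\hat Q$ in $\Pi$, and this rule satisfies (1).

A criterion is *additive* if, for every finite measurable partition $I_1,\dots,I_D$ of $\mathcal X$, there are functions $G_d$, depending on the sample and the seed, such that $\hat Q(\pi)=\sum_dG_d(u_d)$ whenever $\pi=u_d$ on each $I_d$.

**Example 1.** Any average of scores $n^{-1}\sum_i\hat\Gamma_i(\pi(X_i))$ is additive, however the functions $\hat\Gamma_i$ depend on the whole sample. This covers IPW, double-debiased and plug-in estimators with data-driven tuning. The posterior mean of $W(\pi)$ under any prior is also additive.

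**Example 2.** Variance-penalized welfare and lower confidence bounds are generally not additive. They are still criteria, provided their tuning constants do not depend on the menu.

### 2.3 Empirical welfare

We use a kernel that corrects for the boundary of $[0,1]$. Let $w(v)=\max\{v(1-v),0\}$, and let $p_0,\dots,p_{\lceil\bar r\rceil-1}$ be the orthonormal polynomials for the weight $w$. For $h\in(0,1]$ and $u\in[0,1]$, set

$$K(v,u)\equiv w(v)\sum_ip_i(v)p_i(u),\qquad K_h(t,u)\equiv\frac1hK\Big(u+\frac{t-u}h,\,u\Big).$$

The function $K_h(\cdot,u)$ is supported in $[0,1]\cap[u-h,u+h]$, and $\int K_h(t,u)q(t)\,dt=q(u)$ for polynomials $q$ of degree less than $\bar r$. Moreover, $|K_h|\le C/h$, and $K_h$ is Lipschitz in $u$ with constant $C/h^2$. Define

$$\hat W_h(\pi)\equiv\frac1n\sum_{i=1}^nK_h(T_i,\pi(X_i))\frac{Y_i}{f(T_i|X_i)},\qquad W_h(\pi)\equiv\mathbb E\hat W_h(\pi).$$

With $\kappa\equiv\sup_u\int|K(v,u)|\,dv\ge1$, Taylor's formula gives

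$$\sup_\pi|W_h(\pi)-W(\pi)|\le\kappa h^r\quad\text{for }P\in\mathcal P_r. \tag{2}$$

Our estimation bounds also cover infinite classes, which we take to be countable for measurability. Their complexity is
$$V(\Pi)\equiv\max\big\{1,\min(\log_2|\Pi|,\operatorname{VC}(\Pi)\log n)\big\}.$$

## 3 Learning with Known Smoothness: Clipping

### 3.1 Implementation

A small bandwidth is accurate for a typical policy, but a large menu contains a few policies on which it makes large errors. We therefore move from large to small bandwidths and cap each revision of the estimate.

Let $\eta_j\equiv2^{-j}$, and let $\operatorname{clip}(y,\eta)$ be the projection of $y$ onto $[-\eta,\eta]$. Given bandwidths $h_1,h_2,\ldots\in(0,1]$, the *clipped criterion* is

$$\tilde W(\pi)\equiv\sum_{j\ge1}\operatorname{clip}\big(\hat W_{h_j}(\pi)-\hat W_{h_{j-1}}(\pi),\,3\eta_j\big),\qquad\hat W_{h_0}\equiv0. \tag{3}$$

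The terms with $j>\log_2n$ sum to $O(1/n)$ and can be dropped. When $r$ is known, we take

$$h_j=(\eta_j/(4\kappa))^{1/r}. \tag{4}$$

No feature of a policy class enters (3) or (4).

### 3.2 Finite sample properties

**Theorem 1.** *Let $\tilde W$ be given by (3) and (4), and let $\tilde\delta$ be the induced rule.*

*(1) For every $P\in\mathcal P_r$, every countable class $\Pi$ and every $z\ge V(\Pi)$,*
$$\mathbb P\Big(\sup_{\pi\in\Pi}|\tilde W(\pi)-W(\pi)|>C_1\rho(z,r)\Big)\le2e^{-z}.$$

*(2) $R(\tilde\delta;V,r)\le C\rho(V,r)$ for all $V$. Conversely, every rule has $R(\delta;V,r)\ge c\rho(V,r)$.*

For sieve selection, the theorem replaces a joint search over the bandwidth and the sieve index with a search over the index alone.

**Corollary 1.** *Let $\Pi_k\subset\Pi_\infty$ be countable classes with $z_k\equiv V(\Pi_k)+2\log k<\infty$. Let $\hat\pi$ maximize $\tilde W(\pi)-C_1\rho(z_k,r)$ over $k\ge1$ and $\pi\in\Pi_k$, to within $1/n$. For $P\in\mathcal P_r$,*
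$$\mathbb E[W^*(\Pi_\infty)-W(\hat\pi)]\le\inf_k\big\{W^*(\Pi_\infty)-W^*(\Pi_k)+2C_1\rho(z_k,r)\big\}+Cn^{-r/(2r+1)}.$$

The factor $\log n$ in $V(\Pi)$ has no counterpart in AFX. Some logarithm is needed in Theorem 1(1), because for the class of constant policies the estimation error is the sup-norm error of a nonparametric regression (Stone, 1982).

If $f$ is unknown, let $\hat m$ and $\hat g$ estimate $m$ and $1/f$ on an independent sample. Replace the IPW score with the standard doubly robust score for $W_h$ (compare Kennedy et al., 2017):

$$\int K_h(t,\pi(X))\hat m(t,X)\,dt+K_h(T,\pi(X))\,\hat g(T,X)\,(Y-\hat m(T,X)).$$

**Corollary 2.** *Suppose $|\hat m|\le1$ and $\|f\hat g-1\|_\infty\le1$. Conditionally on $(\hat m,\hat g)$, Theorem 1(1) holds for these scores with the threshold*
$$C_1\rho(z,r)+32\kappa\|\hat m-m\|_\infty\|f\hat g-1\|_\infty.$$

## 4 Learning with Unknown Smoothness: The Regret Frontier

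### 4.1 A lower bound at every distribution

Call a distribution satisfying Assumption 1 *nondegenerate* if $X$ has no atoms, $f$ is bounded above, $\operatorname{Var}(Y|T,X)$ is bounded away from zero, and not all policies have the same welfare. The benchmark $P_0$ is an example.

**Theorem 2.** *Let $P$ be nondegenerate. There is a constant $c_P>0$ such that, for every $r$ with $\sup_x[m(\cdot,x)]_r\le1/2$, all $1\le V\le n$, and every menu-consistent rule,*
$$R(\delta;1,r)+R_P(\delta;V)\ge c_P\,\rho(V,r).$$

Suppose that a rule compares *pairs* of policies at the optimal rate under Lipschitz dose responses. For large $V$, the first term is then negligible relative to $\rho(V,1)$. The rule must therefore have regret at least of order $(V/n)^{1/3}$ on some menu at every such $P$, even if the dose response under $P$ is linear.

The proof uses an incumbent policy and $2^V-1$ slightly worse challengers. Each challenger would beat the incumbent if the dose response had a narrow ridge along its graph. An accurate pairwise rule must detect that ridge when told where to look. However, the data cannot reveal whether there is a ridge along *some* challenger. So even when there is no ridge, the incumbent is likely to be rejected in some pairwise comparison, and (1) carries that rejection to the full menu.

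### 4.2 Attainable guarantees

Let $\mathcal A$ be any nonempty set of pairs $(V,r)$ with $\log n\le V\le n$, and let $\epsilon:\mathcal A\to(0,\infty)$ specify a regret target for each pair. Consider the condition

$$\max\{\epsilon(V,r),\epsilon(V',r')\}\ge\rho(V,r')\quad\text{for all }(V,r),(V',r')\in\mathcal A. \tag{5}$$

Its right-hand side combines the menu size of one pair with the smoothness of the other.

**Theorem 3.**

*(1) If $\epsilon$ satisfies (5), there are bandwidths for which the clipped criterion has $R(\tilde\delta;V,r)\le C\epsilon(V,r)$ on $\mathcal A$.*

*(2) If a menu-consistent rule has $R(\delta;V,r)\le\epsilon(V,r)$ on $\mathcal A$, then $C\epsilon$ satisfies (5).*

*(3) If menu consistency is not required, one rule has $R(\delta;V,r)\le C\rho(V,r)$ for all $V\ge\log n$ and all $r$.*

Parts (1) and (2) form a complete class result. Every menu-consistent rule is matched by a clipped criterion, up to a constant, simultaneously for all $V\ge\log n$ and all $r$.

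Define the *price* of a family of rules as
$$\inf_\delta\ \sup_{\log n\le V\le n}\ \sup_{r}\ \frac{R(\delta;V,r)}{\rho(V,r)},$$
where the infimum is over the family. By part (3), the price of unrestricted rules is bounded.

**Corollary 3.**

*(1) Let $\mathcal S\subset(0,1)\times[\underline r,\bar r]$. Some sequence of menu-consistent rules attains the minimax rate at $(\lceil n^v\rceil,r)$ for every $(v,r)\in\mathcal S$ if and only if $\mathcal S$ has no two points with $v>v'$ and $r>r'$.*

*(2) If $\underline r\ge1$, the price of menu-consistent rules is of exact order*
$$(n/\log n)^{\frac{\underline r(\bar r-\underline r)}{\bar r(2\underline r+1)^2}}.$$

The exponent is $1/18$ for $[\underline r,\bar r]=[1,2]$, and it tends to $1/9$ as $\bar r\to\infty$ with $\underline r=1$.

### 4.3 Discussion

**Comparison with the literature.** AFX and Majzoubi et al. (2020) select a bandwidth together with a class from a collection specified in advance. Su, Srinath and Krishnamurthy (2020) adapt the bandwidth to evaluate one policy. Kim and Wang (2026) obtain minimax rates for choosing a dose that does not depend on covariates. None of these guarantees links choices across menus. Theorem 2 does not conflict with the adaptive result of AFX, which concerns one fixed sieve and assumes that the smoothness of $m$ can be read from $\mathbb E[Y|T]$.

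The closest precedent for Theorem 1 is the work of Devroye et al. (2016) on mean estimation. Using an idea related to that of Lepski (1990), they combine confidence intervals into an estimator that is optimal at all confidence levels, and they show that this is impossible when the variance is completely unknown. The criterion (3) is a variant of their device, and Theorem 3(3) is a standard form of Lepski adaptation.

Theorem 2 resembles the impossibility of adaptive confidence intervals (Low, 1997) and the conflict between global and pointwise risks (Cai, Low and Zhao, 2007). Those results concern estimation error or coverage. Our contribution is the lower bound for arbitrary choice rules under (1), together with the matching frontier (5).

**Theoretical challenges.** A rule need not estimate welfare, so lower bounds for estimation do not transfer to regret. Nor is it enough to show that each pairwise comparison fails with probability $2^{-V}$, since all the failures could occur on the same rare event. We use the second-moment method from minimax testing (Ingster and Suslina, 2003) to control all the comparisons together.

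## 5 Learning with Additive Criteria

The clipped criterion is not additive. The next theorem shows that no additive criterion could replace it.

**Theorem 4.** *For every additive criterion, with induced rule $\delta$, there is a nonrandom $h\in(0,1]$ such that*
$$R(\delta;V,r)\ge c\min\Big\{1,\ h^r+\sqrt{\frac V{nh}}\Big\}\quad\text{for all }V\text{ and }r.$$
*The rule induced by $\hat W_h$ satisfies the reverse inequality with $C$ in place of $c$.*

The bias and variance terms in the decomposition of AFX thus bound from below the worst-case regret of every estimator in Example 1, whether or not it uses a kernel.

**Corollary 4.** *If $\underline r=\bar r=r$, the price of rules induced by additive criteria is of exact order $(n/\log n)^{r/((2r+1)(2r+2))}$.*

For $r=1$, the exponent is $1/12$. In the same setting, the price of menu-consistent rules is bounded by Theorem 1.

Low (1995) and Derumigny and Schmidt-Hieber (2023) prove that the bias–variance trade-off is unavoidable in estimation. Bickel and Ritov (2003) study when one function estimate can be plugged into many functionals. Regret, however, is unchanged when $\hat Q$ is multiplied by any positive function of the data, so it does not control the moments of $\hat Q$. Our proof works with signs instead. It shows that an additive rule that responds to a low ridge of width $h$ must also respond to a high ridge of the same width, even one that Assumption 2 excludes. A large menu then produces such ridges from noise. As in Robins and Ritov (1997), the argument uses dose responses that vary rapidly in $x$.

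## 6 Monotone Policies

The menus behind Theorem 2 contain irregular policies, so one might hope that shape restrictions remove the obstruction. Consider the separable monotone class used by AFX,

$$\Pi^{\rm mon}\equiv\Big\{\pi(x)=\sum_{p=1}^{d_X}g_p(x_p):\ g_p\text{ nondecreasing},\ 0\le\pi\le1\Big\}.$$

Let $R^{\rm mon}$ and $R_P^{\rm mon}$ denote the regrets when menus are restricted to subsets of $\Pi^{\rm mon}$. Set $\rho^{\rm mon}(V,r)\equiv\min\{\rho(V,r),n^{-r/(2r+2)}\}$.

**Theorem 5.**

*(1) Parts (1) and (3) of Theorem 3 hold with $(R^{\rm mon},\rho^{\rm mon})$ in place of $(R,\rho)$, including in condition (5).*

*(2) For all $V$ and $r$, every menu-consistent rule satisfies*
$$R^{\rm mon}(\delta;1,r)+R^{\rm mon}_{P_0}(\delta;V)\ge c\min\big\{\rho(V,r),\,(n\log^2n)^{-r/(2r+2)}\big\}.$$

The theorem determines the frontier for monotone policies up to a logarithmic factor. Its lower bound uses only continuous piecewise-linear functions of one covariate, with slopes in $[0,1/2]$.

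As an illustration, consider two tasks. The first is to choose between two monotone policies when $r=1$. The second is to choose among as many as $2^n$ monotone policies when $r=2$. One rule has regret $O((\log n/n)^{1/3})$ on both tasks. Every menu-consistent rule has regret at least $c(n\log^2n)^{-1/4}$ on one of them.

## 7 Conclusion

We asked whether the welfare of continuous-treatment policies can be estimated before the policy class is known. With known smoothness this can be done at no cost in rates, but only by a nonadditive estimator. With unknown smoothness, rate optimality conflicts with Chernoff's axiom, and condition (5) describes the available compromises. The lower bounds are worst cases over menus, so they do not constrain an analyst who serves one class fixed in advance. We have not optimized constants or studied the computational cost of maximizing the clipped criterion.

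## References

Ai, C., Y. Fang and H. Xie (2024). Data-driven policy learning for continuous treatments. arXiv:2402.02535.

Arias-Castro, E., E. Candès, H. Helgason and O. Zeitouni (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* 36.

Athey, S. and S. Wager (2021). Policy learning with observational data. *Econometrica* 89.

Benjamini, I., R. Pemantle and Y. Peres (1998). Unpredictable paths and percolation. *Ann. Probab.* 26.

Bickel, P. and Y. Ritov (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* 31.

Block, H. and J. Marschak (1960). Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*. Stanford University Press.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334.

Cai, T., M. Low and L. Zhao (2007). Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli* 13.

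Chernoff, H. (1954). Rational selection of decision functions. *Econometrica* 22.

Chernozhukov, V., D. Chetverikov and K. Kato (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42.

Derumigny, A. and J. Schmidt-Hieber (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51.

Devroye, L., M. Lerasle, G. Lugosi and R. Oliveira (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.

Häggström, O. and E. Mossel (1998). Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Ann. Probab.* 26.

Ingster, Y. and I. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kallus, N. and A. Zhou (2018). Policy evaluation and optimization with continuous treatments. *AISTATS*.

Kennedy, E., Z. Ma, M. McHugh and D. Small (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. *JRSS B* 79.

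Kim, S.-J. and K. Wang (2026). Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410.

Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica* 86.

Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

Low, M. (1995). Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* 23.

Low, M. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25.

Majzoubi, M., C. Zhang, R. Chari, A. Krishnamurthy, J. Langford and A. Slivkins (2020). Efficient contextual bandits with continuous actions. *NeurIPS*.

Mbakop, E. and M. Tabord-Meehan (2021). Model selection for treatment choice: Penalized welfare maximization. *Econometrica* 89.

Robins, J. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

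Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Stoye, J. (2011). Axioms for minimax regret choice correspondences. *J. Econom. Theory* 146.

Su, Y., P. Srinath and A. Krishnamurthy (2020). Adaptive estimator selection for off-policy evaluation. *ICML*.

van der Vaart, A. and J. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

## Appendix A: Proofs for Results in the Main Text

### A.1 Upper bounds

Write $\Delta_h\equiv\sup_{\pi\in\Pi}|\hat W_h(\pi)-W_h(\pi)|$ and $\mathcal E\equiv\sup_{\pi\in\Pi}|\tilde W(\pi)-W(\pi)|$.

**Lemma A.1.** *There is $C_0\ge1$ with the following property. Let $h,\eta\in(0,1]$. Suppose that $z\ge V(\Pi)$, or that $\Pi\subset\Pi^{\rm mon}$ and $z\ge1/h$. If $nh\eta^2\ge C_0z$, then $\mathbb P(\Delta_h>\eta/2)\le e^{-z}$.*

*Proof.* For $o=(y,t,x)$, let $\Gamma(o,u)=K_h(t,u)y/f(t|x)$. The functions $\Gamma(o,\pi(x))$ have a uniform bound $B=C/h$ and a second-moment bound $\sigma^2=C/h$. We show that Lemma B.1(2) applies with $H\le Cz$. Lemma B.1(1) then gives $\Delta_h\le C(\sqrt{z/(nh)}+z/(nh))$ with probability at least $1-e^{-z}$. This is at most $\eta/2$ if $C_0$ is large.

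*Finite classes.* If $z\ge\max\{1,\log_2|\Pi|\}$, take $H=\log(2|\Pi|)$.

*VC classes.* Suppose $z\ge\operatorname{VC}(\Pi)\log n$. The function $\Gamma(o,\cdot)$ has total variation at most $C/h$. It is therefore a difference of two nondecreasing functions bounded by $C/h$.

If $F(o,\cdot)$ is nondecreasing, the class $\{F(o,\pi(x)):\pi\in\Pi\}$ has VC-subgraph dimension at most $\operatorname{VC}(\Pi)$. To see this, suppose that finitely many policies shatter points $(o_i,\zeta_i)$. Let $u_i$ be the largest value of $\pi(x_i)$ among those of them with $F(o_i,\pi(x_i))\le\zeta_i$. The same policies then shatter the points $(x_i,u_i)$.

By Lemma B.1(3), the scores have covering numbers at most $(C/\varepsilon)^{4\operatorname{VC}(\Pi)}$ at radius $\varepsilon B$. The hypothesis implies $h\ge1/n$, so $B/\sigma\le C\sqrt n$ and $H\le C\operatorname{VC}(\Pi)\log n$.

*Monotone classes.* Each $\pi\in\Pi^{\rm mon}$ is a sum of $d_X$ monotone functions with values in $[0,1]$. By Lemma B.1(3), $\Pi^{\rm mon}$ is covered by $e^{C/\varepsilon}$ brackets $[\underline\pi,\bar\pi]$ with values in $[0,1]$ and $L_2$ size $\varepsilon$. Within a bracket,
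$$|K_h(t,\pi(x))-K_h(t,\underline\pi(x))|\le Ch^{-2}\int_{\underline\pi(x)}^{\bar\pi(x)}\mathbf 1\{|t-u|\le h\}\,du.$$
By Minkowski's inequality, the right-hand side has $L_2(dt)$ norm at most $Ch^{-3/2}(\bar\pi(x)-\underline\pi(x))$. The scores therefore have bracketing entropy at most $Ch^{-3/2}/\varepsilon$. Their entropy integral is at most $C/h$, so $H\le C/h$. ∎

**Lemma A.2.** *Let $J\ge0$. If $\sup_\Pi|\hat W_{h_j}-W|\le\eta_j$ for $1\le j\le J$, then $\mathcal E\le4\eta_J$.*

*Proof.* The hypothesis also holds at $j=0$, because $|W|\le1$. Hence $|\hat W_{h_j}-\hat W_{h_{j-1}}|\le3\eta_j$ on $\Pi$ for $1\le j\le J$. The first $J$ terms of (3) are therefore not clipped, and they sum to $\hat W_{h_J}$. The remaining terms sum to at most $3\eta_J$ in absolute value. ∎

Fix $A\equiv\sqrt{C_0}(4\kappa)^{1/\underline r}$. For $\eta\in(0,1]$ and $h=(\eta/(4\kappa))^{1/r}$, direct substitution gives

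$$\eta\ge A\rho(z,r)\ \Longrightarrow\ nh\eta^2\ge C_0z\Big(\frac{\eta}{A\rho(z,r)}\Big)^2, \tag{A.1}$$

$$\eta\ge An^{-r/(2r+2)}\ \Longrightarrow\ nh^2\eta^2\ge C_0. \tag{A.2}$$

**Proof of the upper bounds in Theorem 1.** Let $J$ be the number of $j\ge1$ with $\eta_j\ge A\rho(z,r)$. Then $\eta_J<2A\rho(z,r)$. For $1\le j\le J$, the bias is at most $\eta_j/4$ by (2), and $nh_j\eta_j^2\ge C_04^{J-j}z$ by (A.1).

By Lemma A.1, the hypothesis of Lemma A.2 fails with probability at most $\sum_{i\ge0}e^{-4^iz}\le2e^{-z}$. This proves part (1) with $C_1=8A$.

The function $\rho(\cdot,r)$ is concave and subadditive. Applying part (1) at $z+y$ and integrating over $y\ge0$ therefore gives
$$\mathbb E(\mathcal E-C_1\rho(z,r))_+\le2C_1e^{-z}\rho(1,r). \tag{A.3}$$
The regret of a maximizer of $\tilde W$ is at most $2\mathcal E$, so taking $z=V$ gives the upper bound in part (2). ∎

**Proof of Corollary 1.** Let $\mathcal E_k$ be the value of $\mathcal E$ for $\Pi_k$, and let $\zeta=\sup_k(\mathcal E_k-C_1\rho(z_k,r))_+$. Summing (A.3) over $k$ gives $\mathbb E\zeta\le C\rho(1,r)$. Let $\hat k$ be the selected index. For any $k$ and $\pi\in\Pi_k$,
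$$W(\hat\pi)\ge\tilde W(\hat\pi)-C_1\rho(z_{\hat k},r)-\zeta\ge W(\pi)-2C_1\rho(z_k,r)-2\zeta-1/n.$$
Take expectations and optimize over $\pi$ and $k$. ∎

**Proof of Corollary 2.** The uniform bound, the second moment and the total variation in the dose of the new score are all at most $C/h$. Lemma A.1 uses only these properties when $z\ge V(\Pi)$.

The mean of the score differs from $W_h(\pi)$ by $\mathbb E\int K_h(t,\pi(X))[(f\hat g-1)(m-\hat m)](t,X)\,dt$. This is at most $\kappa\xi$ in absolute value, where $\xi=\|\hat m-m\|_\infty\|f\hat g-1\|_\infty$. Repeat the proof of Theorem 1(1), with $J$ counting the $j$ for which $\eta_j\ge\max\{A\rho(z,r),4\kappa\xi\}$. The total bias at these levels is at most $\eta_j/2$, which suffices. ∎

### A.2 Menu-consistent rules

Every law of $(Y,T,X)$ constructed below arises from an unconfounded model, obtained by generating $Y(t)$ from the conditional quantile function and an independent uniform variable. Each perturbation leaves the law of $(T,X)$, and hence $f$, unchanged.

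**Lemma A.3.** *Let $\Pi=\{\pi_0,\pi_1,\dots,\pi_N\}$. Let $P_1,\dots,P_N$ have sample likelihood ratios $\Lambda_j=dP_j^n/dP^n$, and set $\chi=N^{-2}\sum_{j,k}\mathbb E_P[\Lambda_j\Lambda_k]-1$. Every menu-consistent rule satisfies*
$$\mathbb E_P\delta(\pi_0|\Pi)\le\frac1N\sum_{j=1}^N\mathbb E_{P_j}\delta(\pi_0|\{\pi_0,\pi_j\})+\frac{\sqrt\chi}2.$$

*Proof.* By the Cauchy–Schwarz inequality, the total variation distance between $P^n$ and $N^{-1}\sum_jP_j^n$ is at most $\sqrt\chi/2$. Replace $P^n$ with this mixture, and apply (1) to its $j$th component with $\Pi'=\{\pi_0,\pi_j\}$. ∎

We apply the lemma with $N=2^V-1$. For $\gamma\in[0,1]$, Bernoulli's inequality controls the diagonal terms of $\chi$:
$$\mathbb E_P\Lambda_j^2\le2^{\gamma V}\ \Longrightarrow\ (\mathbb E_P\Lambda_j^2-1)/N\le\gamma. \tag{A.4}$$

Fix a $C^\infty$ function $\phi$ supported in $[-1,1]$, with $0\le\phi\le1$ and $\phi(0)=1$. Given distinct doses $t_+,t_-\in(0,1)$, choose $\bar h>0$ so that the intervals of radius $\bar h$ around them are disjoint and lie in $[0,1]$. For $h\in(0,1]$, let
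$$\psi_h(t)\equiv\phi\Big(\frac{t-t_+}{\bar hh}\Big)-\phi\Big(\frac{t-t_-}{\bar hh}\Big).$$
Then $|\psi_h|\le1$, $\psi_h(t_\pm)=\pm1$, $\int\psi_h^2\le h$, and $[\psi_h]_r\le C_\psi h^{-r}$. The constant $C_\psi$ does not depend on $h$ or $r$.

**Proof of Theorem 2.**

*Step 1: the incumbent.* The supremum of welfare over all policies is $\bar W=\mathbb E\max_tm(t,X)$. If every constant policy attained it, $m(\cdot,X)$ would be almost surely constant, by continuity in $t$. Nondegeneracy excludes this. We can therefore choose distinct interior doses $t_\pm$ with
$$\bar w\equiv\tfrac12\mathbb E[m(t_+,X)+m(t_-,X)]<\bar W.$$

Let $h=(V/n)^{1/(2r+1)}$ and $a=c_1h^r=c_1\rho(V,r)$. The constant $c_1<\bar W-\bar w$ will be chosen small, depending on $P$ but not on $(n,V,r)$. Welfare is continuous along line segments of policies, so its range is an interval. Hence some policy $\pi_0$ has $W(\pi_0)=\bar w+a/2$.

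*Step 2: the challengers.* Let $\sigma^2(t,x)$ be the conditional variance of $Y$. Consider the four signed measures on $\mathcal X$ whose densities with respect to the law of $X$ are
$$1,\qquad m(t_+,x)-m(t_-,x),\qquad\psi_h(\pi_0(x)),\qquad\mathbb E[\psi_h^2(T)/\sigma^2(T,X)\mid X=x].$$
They are finite and atomless. By Lyapunov's convexity theorem, any measurable set can be split into two parts that have equal mass under each of the four measures.

Repeating the split $N$ times gives functions $s_1,\dots,s_N:\mathcal X\to\{-1,1\}$ such that every $s_j$, and every $s_js_k$ with $j\ne k$, integrates to zero under all four measures. Let $\pi_j$ assign the dose $t_\pm$ where $s_j=\pm1$. Then $W(\pi_j)=\bar w$.

*Step 3: the alternatives.* Define
$$\frac{dP_j}{dP}=1+a\,s_j(X)\psi_h(T)\frac{Y-m(T,X)}{\sigma^2(T,X)}.$$
For small $c_1$, this is a probability density. Its dose response is $m+as_j\psi_h$, so $P_j\in\mathcal P_r$ once $c_1C_\psi\le1/2$. By Step 2,
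$$W_{P_j}(\pi_j)=\bar w+a,\qquad W_{P_j}(\pi_0)=\bar w+a/2,\qquad W_{P_j}(\pi_k)=\bar w\quad(k\ne0,j).$$

Moreover, $\mathbb E_P[\Lambda_j\Lambda_k]=(1+a^2\mathbb E[s_js_k\psi_h^2/\sigma^2])^n$. This equals one for $j\ne k$. For $j=k$, it is at most $\exp(na^2h\sup f/\inf\sigma^2)$. Since $na^2h=c_1^2V$, this is at most $2^{V/4}$ for small $c_1$. By (A.4), $\chi\le1/4$.

*Step 4: the regret.* Under $P_j$, choosing $\pi_0$ from $\{\pi_0,\pi_j\}$ costs $a/2$, so this choice has probability at most $2R(\delta;1,r)/a$. Under $P$, rejecting $\pi_0$ from the full menu also costs $a/2$. Lemma A.3 gives
$$R_P(\delta;V)\ge\frac a2\Big(1-\frac{2R(\delta;1,r)}a-\frac14\Big)=\frac{3a}8-R(\delta;1,r).$$
This proves the theorem with $c_P=3c_1/8$. ∎

**Proof of the lower bound in Theorem 1.** Use the same construction at $P=P_0$, with $N=2^V$ and $\Pi=\{\pi_1,\dots,\pi_N\}$. For any rule, the average probability of a correct choice is
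$$\frac1N\mathbb E_{P_0}\sum_j\Lambda_j\delta(\pi_j|\Pi)\le\frac1N\Big(\sum_j\mathbb E_{P_0}\Lambda_j^2\Big)^{1/2}\le2^{-3V/8}.$$
Each wrong choice costs $a$, so $R(\delta;V,r)\ge(1-2^{-3/8})a$. ∎

**Proof of Theorem 3.** For part (1), let $\mathcal A_j=\{(V',r')\in\mathcal A:A\epsilon(V',r')\le\eta_j\}$ and
$$h_j=\inf_{(V',r')\in\mathcal A_j}(\eta_j/(4\kappa))^{1/r'},$$
with $h_j=1$ if $\mathcal A_j$ is empty. These bandwidths are positive because $r'\ge\underline r$.

Fix $(V,r)\in\mathcal A$, $P\in\mathcal P_r$, and a menu with $|\Pi|\le2^V$. Let $J$ count the $j\ge1$ with $\eta_j\ge A\epsilon(V,r)$. For $1\le j\le J$, the pair $(V,r)$ belongs to $\mathcal A_j$, so the bias at $h_j$ is at most $\eta_j/4$.

For each $(V',r')\in\mathcal A_j$, condition (5) gives $\eta_j\ge A\rho(V,r')$. Applying (A.1) and taking the infimum yields $nh_j\eta_j^2\ge C_0V$. By Lemma A.1, $\mathbb P(\Delta_{h_j}>\eta_j/2)\le e^{-V}\le1/n$.

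If $j\le J$ is the first level with $\Delta_{h_j}>\eta_j/2$, Lemma A.2 gives $\mathcal E\le4\eta_{j-1}=8\eta_j$. Therefore
$$\mathbb E\mathcal E\le4\eta_J+8\sum_{j=1}^J\eta_j\,\mathbb P(\Delta_{h_j}>\eta_j/2). \tag{A.5}$$
This is at most $8A\epsilon(V,r)+8/n$. Since (5) implies $\epsilon(V,r)\ge\rho(V,r)\ge1/n$, part (1) follows.

For part (2), $P_0\in\mathcal P_r$ and Theorem 2 give
$$\epsilon(V',r')+\epsilon(V,r)\ge R(\delta;1,r')+R_{P_0}(\delta;V)\ge c\rho(V,r').$$

For part (3), note that $\epsilon=\rho$ satisfies (5) on $\{V\}\times[\underline r,\bar r]$ for each fixed $V$. On a menu $\Pi$, maximize the criterion that part (1) provides for $V=\lceil\max\{\log_2|\Pi|,\log n\}\rceil$. ∎

**Proof of Corollary 3.** If $V\le V'$, then $\rho(V,r')\le\rho(V',r')$. If $r\le r'$, then $\rho(V,r')\le\rho(V,r)$. So, under the stated condition, $\rho$ satisfies (5) on those pairs $(\lceil n^v\rceil,r)$ from $\mathcal S$ that have $n^v\ge\log n$. Every point of $\mathcal S$ eventually qualifies, and Theorem 3(1) applies. Conversely, if $v>v'$ and $r>r'$, then $\rho(n^v,r')$ exceeds both minimax rates by a power of $n$, and Theorem 3(2) applies. This proves part (1).

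For part (2), let $V_0=\lceil\log n\rceil$. By Theorem 3, the price is of the order of
$$\sup_{V\ge V_0,\ r'}\frac{\rho(V,r')}{\max\{\rho(V,\bar r),\rho(V_0,r')\}}.$$
Write $V/n=(V_0/n)^y$ with $y\in[0,1]$. Rounding $V$ affects only constants. With $s=r'/(2r'+1)$ and $\bar s=\bar r/(2\bar r+1)$, the ratio equals $(n/V_0)^{\min\{y\bar s,s\}-ys}$.

The exponent is largest at $y=s/\bar s$, where it equals $s(1-s/\bar s)$. Since $s\ge1/3>\bar s/2$, this expression is largest at $r'=\underline r$, which gives the stated exponent. ∎

### A.3 Additive criteria

**Proof of Theorem 4.** The upper bound for $\hat W_h$ follows from (2), Lemma B.1(2) for finite classes, and the fact that regret is at most two.

For the lower bound, fix $h\in(0,1]$ and build $\psi_h$ with $t_-=1/4$, $t_+=1/2$ and $\bar h=1/10$. Then $m_0$ vanishes on the support of $\psi_h$. Throughout the proof, $o(1)$ refers to $D\to\infty$ with everything else fixed.

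*Step 1: a random comparison.* Partition $\mathcal X$ into $2D$ cells $I_1,\dots,I_D,I'_1,\dots,I'_D$ of equal volume. For $s,\tau\in\{-1,1\}^D$, let $\pi_{s,\tau}$ assign $t_\pm$ on $I_d$ when $s_d=\pm1$, and assign $(1+\tau_d)/2$ on $I'_d$.

Set $s(x)=s_d$ on $I_d$ and $s(x)=0$ on the cells $I'_d$. For $0<a\le b/2$, define $dP_{a,s}/dP_0=1+as(X)\psi_h(T)Y$. The dose response of $P_{a,s}$ is $m_0+as\psi_h$, and
$$W_{P_{a,s}}(\pi_{s',\tau})=\frac a{2D}\sum_ds_ds'_d+\frac b{4D}\sum_d(1+\tau_d).$$

Draw $s,s',\tau,\tau'$ with all coordinates independent. Those of $s,s',\tau$ have mean zero, and those of $\tau'$ have mean $a/b$. Call $\pi_{s,\tau}$ the challenger and $\pi_{s',\tau'}$ the incumbent. They are distinct with probability $1-o(1)$. The challenger's welfare advantage converges in mean to $a/4$ under $P_{a,s}$, and to $-a/4$ under $P_0$.

Let $p(a)$ be the overall probability that the rule picks the challenger from this pair when the sample comes from $P_{a,s}$.

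*Step 2: additivity links different values of $a$.* By additivity,
$$Z\equiv\hat Q(\pi_{s,\tau})-\hat Q(\pi_{s',\tau'})=\sum_d\alpha_d(s_d-s'_d)+\sum_d\beta_d(\tau_d-\tau'_d),$$
where $\alpha_d$ and $\beta_d$ depend only on the sample and the seed.

Let $G$ be the event that no cell contains two observations. Its probability is $1-o(1)$. On $G$, set $y_d=\psi_h(T_i)Y_i$ if $X_i\in I_d$, and $y_d=0$ if $I_d$ contains no observation. The likelihood ratio on $G$ is $\prod_d(1+as_dy_d)$, and its average over $s$ is one. This has two consequences:

- On $G$, the marginal law of the sample coincides with $P_0^n$ for every $a$.
- Given a sample in $G$, the signs $s_d$ are independent with means $ay_d$.

Given such a sample and the seed, $Z$ is thus a linear combination of independent signs with means in $[-1/2,1/2]$. Its conditional mean is $aM$, where
$$M\equiv\sum_d\alpha_dy_d-\frac1b\sum_d\beta_d$$
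does not involve $a$.

Let $q$ be the probability of $G\cap\{M>0\}$ when the sample comes from $P_0$. It depends on $(h,D)$ but not on $(a,V,r)$. Ties are broken evenly, so Lemma B.2 gives
$$p(a)\ge\frac q{24}-o(1),\qquad1-p(a)\ge\frac{1-q}{24}-o(1)\qquad\text{for every }a\in(0,b/2]. \tag{A.6}$$

*Step 3: small $q$ is costly on pairs.* Take $a_1=c_1h^r$ with $c_1=\min\{b/2,1/(2C_\psi)\}$. Then every $P_{a_1,s}$ lies in $\mathcal P_r$. Averaging the regret over the random comparison gives
$$R(\delta;1,r)\ge\frac{a_1}4(1-p(a_1))-o(1)\ge\frac{a_1(1-q)}{96}-o(1).$$

*Step 4: large $q$ is costly on large menus.* Let $\gamma=48^{-2}$. Take $a_2=c_2\min\{1,\sqrt{V/(nh)}\}$, where $c_2=\min\{b/2,\sqrt{\gamma\log2}\}$. With $a=a_2$, draw one incumbent and $N=2^V-1$ independent challengers $\pi_{s^j,\tau^j}$.

Apply Lemma A.3 with $P=P_0$ and $P_j=P_{a_2,s^j}$. That lemma does not require $P_j\in\mathcal P_r$. We have
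$$\mathbb E_{P_0}[\Lambda_j\Lambda_k]=\Big(1+\frac{a_2^2\int\psi_h^2}{2D}\sum_ds^j_ds^k_d\Big)^n.$$
For $j\ne k$, this converges in mean to one. For $j=k$, it is at most $e^{na_2^2h}\le2^{\gamma V}$. By (A.4), $\mathbb E\chi\le\gamma+o(1)$.

Averaging Lemma A.3 over the menu and using Jensen's inequality, we find that under $P_0$ the incumbent is rejected with probability at least $p(a_2)-1/96-o(1)$. By (A.6),
$$R_{P_0}(\delta;V)\ge\frac{a_2}4\Big(\frac q{24}-\frac1{96}\Big)-o(1).$$

*Step 5: choice of $h$.* Either $q\le1/2$ for infinitely many $D$, or $q>1/2$ for infinitely many $D$. So, for each $h$, at least one of the following holds:

(i) $R(\delta;1,r)\ge c_1h^r/192$ for all $r$;

(ii) $R_{P_0}(\delta;V)\ge c_2\min\{1,\sqrt{V/(nh)}\}/384$ for all $V$.

Both left-hand sides are lower bounds for $R(\delta;V,r)$. If (ii) never holds, then (i) at $h=1$ proves the theorem. Otherwise, let $h^*$ be the infimum of the $h$ at which (ii) holds.

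If $h^*=0$, then $R(\delta;V,r)\ge c_2/384$ for all $(V,r)$, and any $h$ works. If $h^*>0$, then (i) holds for all $h<h^*$. By continuity, both (i) and (ii) hold at $h^*$, which proves the theorem. ∎

**Proof of Corollary 4.** Let $s=r/(2r+1)$, $\nu=\lceil\log n\rceil/n$ and $h_*=\nu^{1/(2r+2)}$. Then $h_*^r\nu^{-s}=h_*^{-s}$, and this is the claimed order.

Let $h$ be the bandwidth from Theorem 4. If $h\ge h_*$, take $V=n\nu$. If $h<h_*$, take $V=\lceil nh_*\rceil$. In both cases $R/\rho\ge ch_*^{-s}$.

Conversely, for all $V\ge n\nu$, we have $h_*^r\le h_*^{-s}\rho(V,r)$ and $\min\{1,\sqrt{V/(nh_*)}\}\le(V/(nh_*))^s=h_*^{-s}\rho(V,r)$. Hence $\hat W_{h_*}$ attains the bound. ∎

### A.4 Monotone policies

**Proof of Theorem 5(1).** Use the bandwidths and the level $J$ from the proof of Theorem 3. For $1\le j\le J$, (A.1) and (A.2) give
$$h_j\ge\min\Big\{\frac{C_0V}{n\eta_j^2},\sqrt{\frac{C_0}{n\eta_j^2}}\Big\}.$$
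Let $z_j=nh_j\eta_j^2/C_0$. Then either $z_j\ge V$, or $z_j\ge\max\{1/h_j,\eta_j\sqrt{n/C_0}\}$. Lemma A.1 applies in both cases, so the sum in (A.5) is at most
$$\frac1n+\sum_{j\ge1}\eta_je^{-\eta_j\sqrt{n/C_0}}\le Cn^{-1/2}\le C\rho^{\rm mon}(V,r).$$
The rest of the proofs of parts (1) and (3) of Theorem 3 is unchanged. ∎

**Proof of Theorem 5(2).** We need random monotone policies whose graphs rarely stay close to one another. The construction adapts the unpredictable paths of Benjamini, Pemantle and Peres (1998) and Häggström and Mossel (1998), which Arias-Castro et al. (2008) used for detection lower bounds.

Only the first covariate is used, and we denote it by $x$. For a small constant $c_1$, set
$$h=\min\{(V/n)^{1/(2r+1)},(n\log^2n)^{-1/(2r+2)}\},\qquad a=c_1h^r,\qquad L=1+\lceil\log_2(1/h)\rceil.$$
Since $h\ge1/n$, we have $L\le C\log n$.

*Step 1: the policies.* Let $\theta_{l,i}$, for $1\le l\le L$ and $0\le i\le2^l$, be independent and uniform on $[-1,1]$. Let $Z_l$ interpolate the values $\theta_{l,i}$ linearly between the nodes $i2^{-l}$. Define
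$$\pi_\theta(x)=\frac{1+x}4+\frac1{8L}\sum_{l=1}^L2^{-l}Z_l(x).$$
This policy has slopes in $[0,1/2]$ and values in $[1/8,5/8]$.

Let $dP_\theta/dP_0=1+aY\phi(8(T-\pi_\theta(X))/h)$. The perturbation is supported on doses in $[0,3/4]$, where $m_0=0$. For small $c_1$, $P_\theta\in\mathcal P_r$, and there is a constant policy $\pi_0>3/4$ with $m_0(\pi_0)=a/2$. Then
$$W_{P_0}(\pi_\theta)=0,\qquad W_{P_\theta}(\pi_\theta)=a,\qquad W_{P_0}(\pi_0)=W_{P_\theta}(\pi_0)=a/2.$$

*Step 2: their overlap.* Let $\theta'$ be an independent copy of $\theta$, and let $\Omega$ be the Lebesgue measure of $\{x:|\pi_\theta(x)-\pi_{\theta'}(x)|\le h\}$. With $U=na^2h$, we have $\mathbb E_{P_0}[\Lambda_\theta\Lambda_{\theta'}]\le e^{U\Omega}$.

Take $0\le x<y\le1$ with $y-x>h$. There is an $l\in\{2,\dots,L\}$ with $2^{1-l}<y-x\le2^{2-l}$. Consider the variable $\theta_{l,i}$ at the level-$l$ node nearest to $y$. It does not affect $\pi_\theta$ on $[0,x]$, and it enters $\pi_\theta(y)$ with a coefficient of at least $2^{-l}/(16L)\ge(y-x)/(64L)$. Conditioning on all other variables gives
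$$\mathbb P\big(|\pi_\theta(y)-\pi_{\theta'}(y)|\le h\ \big|\ \theta',\ \pi_\theta|_{[0,x]}\big)\le g(y-x),\qquad g(v)\equiv\min\{1,64Lh/v\}.$$
The same bound is trivial when $y-x\le h$.

Let $\omega=\int_0^1g\le65hL^2$. Expand $\Omega^k$ as an integral over ordered points and condition successively. With $x_0=0$, this gives
$$\mathbb E\Omega^k\le k!\int_{0<x_1<\dots<x_k<1}\prod_{i=1}^kg(x_i-x_{i-1})\,dx\le k!\,\omega^k.$$
Hence $\mathbb Ee^{U\Omega}\le(1-U\omega)^{-1}$ whenever $U\omega<1$.

*Step 3: the regret.* By the choice of $h$, we have $U\le c_1^2V$ and $U\omega\le65c_1^2nh^{2r+2}L^2\le Cc_1^2$. For small $c_1$, it follows that $e^U\le2^{V/8}$ and $\mathbb Ee^{U\Omega}\le9/8$.

Draw $N=2^V-1$ independent challengers $\pi_{\theta^j}$. By (A.4), $\mathbb E\chi\le1/8+1/8$, so some realization has $\chi\le1/4$. Step 4 of the proof of Theorem 2, applied to this realization, yields
$$R^{\rm mon}(\delta;1,r)+R_{P_0}^{\rm mon}(\delta;V)\ge3a/8,$$
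which is the claimed bound. ∎

## Appendix B: Auxiliary Results

The first lemma collects published results. We abbreviate van der Vaart and Wellner (1996) as VW.

**Lemma B.1.** *Let $\mathcal G$ be a countable class with $|g|\le B$ and $\mathbb Eg^2<\sigma^2\le B^2$ for all $g\in\mathcal G$. Let $\Delta$ be the supremum over $\mathcal G$ of the absolute difference between the sample mean and the expectation. The following statements hold with universal constants $C$.*

*(1) (Talagrand's inequality; Bousquet, 2002.) With probability at least $1-e^{-z}$,*
$$\Delta\le2\mathbb E\Delta+C(\sigma\sqrt{z/n}+Bz/n).$$

*(2) $\mathbb E\Delta\le C(\sigma\sqrt{H/n}+BH/n)$ for each of the following values of $H$:*

- *$H=\log(2|\mathcal G|)$ (Bernstein's inequality and VW, Lemma 2.2.10).*
- *$H=v\log(A_0B/\sigma)$, if $\sup_QN(\varepsilon B,\mathcal G,L_2(Q))\le(A_0/\varepsilon)^v$ for $\varepsilon\in(0,1]$, with $A_0\ge e$ and $v\ge1$ (Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1).*
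- *$H=\sigma^{-2}\big(\int_0^\sigma\sqrt{1+\log N_{[\,]}(\varepsilon,\mathcal G,L_2(P))}\,d\varepsilon\big)^2$ (VW, Lemma 3.4.2).*

*(3) If $\mathcal G$ has VC-subgraph dimension $v\ge1$, then $\sup_QN(\varepsilon B,\mathcal G,L_2(Q))\le(C/\varepsilon)^{2v}$ (VW, Theorem 2.6.7). The monotone functions from $\mathbb R$ to $[0,1]$ have $L_2(Q)$ bracketing entropy at most $C/\varepsilon$ for every probability measure $Q$ (VW, Theorem 2.7.5).*

The second lemma is a standard fourth-moment bound.

**Lemma B.2.** *Let $Z$ be a linear combination of independent $\{-1,1\}$-valued variables with means in $[-1/2,1/2]$. Then $\mathbb P(Z\ge\mathbb EZ)\ge1/12$ and $\mathbb P(Z\le\mathbb EZ)\ge1/12$.*

*Proof.* Each centered sign $\xi$ has $|\xi|\le3/2$ and $\mathbb E\xi^2\ge3/4$, so $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2$. By independence, $U=Z-\mathbb EZ$ also satisfies $\mathbb EU^4\le3(\mathbb EU^2)^2$.

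The claim is trivial if $U=0$ almost surely. Otherwise, Hölder's inequality gives $\mathbb E|U|\ge\sqrt{\mathbb EU^2/3}$. Since $\mathbb E|U|/2=\mathbb EU_+\le\sqrt{\mathbb EU^2\,\mathbb P(U>0)}$, we obtain $\mathbb P(U>0)\ge1/12$. The same argument applies to $-U$. ∎
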